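# A Short Convergence Proof for a Distributed Penalty Protocol for Pareto Optimization over Unbalanced Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper gives a short, self-contained proof of the convergence theorem of Masubuchi, Wada, Fujisaki and Dabbene for their distributed penalty protocol. The setting is a fixed strongly connected graph with right stochastic weights, Lipschitz convex objectives and inequality constraints, affine equality constraints, and a nonempty bounded optimal set. The proof treats the disagreement between agents as one more constraint violation, which the averaging step penalizes. Consensus, boundedness, feasibility and optimality then follow together from one recursion for the distance to the optimal set. Under suitably diminishing step lengths, which need not be square summable, the whole sequence approaches the optimal set. The original statement gives feasibility and optimality only as lower limits.**

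***Index Terms*—Distributed multi-agent optimization, unbalanced networks, penalty method, subgradient method. AMS subject classification: 90C25.**

## I. Introduction

In consensus-based optimization, each agent averages the variables of its neighbors and then takes a subgradient step for its own private functions [1]. If the weights are only right stochastic, such a method minimizes a weighted sum of the objectives, which yields a Pareto optimal point. Masubuchi, Wada, Fujisaki and Dabbene [2] stated a theorem of this type for a protocol that handles local equality and inequality constraints by a growing penalty.

The proof in [2] has three stages. A change of coordinates shows that the disagreement is square summable, three further lemmas address boundedness, and an argument by contradiction gives a nearly optimal subsequence. A later chapter [3] also contains a convergence proof for a protocol of this kind. Only its abstract was available to us, so our comparisons are with [2]. Staged proofs are common in related work too. Wang and Ren [4], who remove square summability from the distributed projected subgradient method, start from a separate consensus lemma. Helou and Simões [5], for centralized bilevel problems, treat the lower level first and the upper level afterwards.

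This paper proves the theorem of [2] in one stage. The analysis in [2] uses the fact that averaging does not increase a weighted squared distance, and discards the amount by which that distance decreases. We keep this amount. It is a convex function that vanishes exactly at consensus, so it can be added to the constraint penalty. One compactness argument and one descent inequality then complete the proof. No spectral estimate, consensus lemma, boundedness lemma or Lagrange multiplier is needed.

Several ingredients are known. The weighted distance and the subgradient expansion appear in [2], [4]. Consensus has been viewed as a penalized constraint in [6], [7], and the compactness argument is the usual one for penalty methods [8]. The final distinction between iterates near and far from the optimal set is classical for subgradient methods [9] and is also used in [4], [5]. The contribution here is to combine these ideas so that the separate stages disappear.

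Section II sets up the problem, and Section III states the protocol and the theorem. Section IV contains the proof. Section V gives an example, and Section VI concludes.

### Notation

We write $\|\cdot\|$, $\|\cdot\|_\infty$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm, the maximum norm and the Euclidean inner product, and $\partial f$ for the subdifferential of $f$. Superscripts index agents and subscripts index time. Bold letters denote tuples $\mathbf{x}=(x^1,\dots,x^N)\in(\mathbf{R}^n)^N$.

## II. Problem formulation

The agents $\mathcal{A}=\{1,\dots,N\}$ are the nodes of a fixed directed graph $\mathcal{G}=(\mathcal{A},\mathcal{E})$, where $(j,i)\in\mathcal{E}$ means that $i$ receives data from $j$. Agent $i$ holds functions $f^i,g^i:\mathbf{R}^n\to\mathbf{R}$ and $h^i:\mathbf{R}^n\to\mathbf{R}^{m^i}$, with $h^i=0$ if it has no equality constraint. Communication is weighted by a matrix $W=(w^{ij})$.

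*Assumption 1:* The graph $\mathcal{G}$ is strongly connected. Each row of $W$ sums to one. The entry $w^{ij}$ is positive if $i=j$ or $(j,i)\in\mathcal{E}$, and is zero otherwise.

*Assumption 2:* All $f^i$ and $g^i$ are convex, all $h^i$ are affine, and all these functions are Lipschitz on $\mathbf{R}^n$ with constant $L$.

As in [2], let $\pi$ be the normalized left eigenvector of $W$ for the eigenvalue 1. By the Perron–Frobenius theorem, it is the unique vector with

$$\pi^i>0,\qquad \sum_{i}\pi^i=1,\qquad \sum_i\pi^iw^{ij}=\pi^j\quad(j\in\mathcal{A}).\tag{1}$$

*Problem 1:* Minimize $\sum_i\pi^if^i(z)$ over $z\in\mathbf{R}^n$ subject to $g^i(z)\le0$ and $h^i(z)=0$ for all $i\in\mathcal{A}$.

Denote the optimal value by $f_{*\pi}$ and the optimal set by $X_{*\pi}$. Since the weights are positive, every point of $X_{*\pi}$ is Pareto optimal for $f^1,\dots,f^N$ under these constraints.

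*Assumption 3:* The set $X_{*\pi}$ is nonempty and bounded.

## III. Distributed optimization protocol

Put $G^i(z)=\max\{g^i(z),\|h^i(z)\|_\infty\}$. This function is convex, nonnegative and $L$-Lipschitz, and it vanishes exactly where the constraints of agent $i$ hold.

*Protocol 1 ([2]):* Starting from any $x_1^i\in\mathbf{R}^n$, agent $i$ computes, for $t=1,2,\dots$,

$$\xi_t^i=\sum_jw^{ij}x_t^j,\qquad x_{t+1}^i=\xi_t^i-a_tu_t^i-b_t\tilde v_t^i.\tag{2}$$

Here $u_t^i\in\partial f^i(\xi_t^i)$. If $G^i(\xi_t^i)>c_t$, then $\tilde v_t^i\in\partial G^i(\xi_t^i)$. Otherwise $\tilde v_t^i=0$.

*Assumption 4:* The sequences $a_t>0$, $b_t>0$ and $c_t\ge0$ tend to zero, and

$$\sum_{t=1}^\infty a_t=\infty,\qquad \frac{a_t}{b_t}\to0,\qquad \frac{b_t^2}{a_t}\to0.$$

*Theorem 1:* Under Assumptions 1–4, for any initial values and any choice of subgradients in Protocol 1, there are points $z_t\in X_{*\pi}$ such that

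$$x_t^i-z_t\to0,\qquad \xi_t^i-z_t\to0\qquad(i\in\mathcal{A}).\tag{3}$$

In particular, for all $i,j\in\mathcal{A}$,

$$\begin{aligned}
&\lim_{t\to\infty}(\xi_t^i-\xi_t^j)=0, &&\limsup_{t\to\infty}g^i(\xi_t^i)\le0,\\
&\lim_{t\to\infty}\|h^i(\xi_t^i)\|_\infty=0, &&\lim_{t\to\infty}\sum_{k}\pi^kf^k(\xi_t^k)=f_{*\pi}.
\end{aligned}\tag{4}$$

*Proof:* See Section IV. ■

*Remark 1:* Theorem 1 contains [2, Theorem 1]. Assumptions 1 and 2 above restate Assumptions 1, 2, 3 and 5 of [2]. Assumption 3 follows from Assumption 4 of [2] and the case $y=0$ of its Assumption 7. Assumption 4 is Assumption 6 of [2] without the requirements $\sum_tb_t^2<\infty$, $c_t>0$ and $a_t/(b_tc_t)\to0$. The conclusions (11)–(14) of [2] are those of (4), with $\liminf$ in the last three.

## IV. Proof of Theorem 1

### A. A common penalty for consensus and feasibility

Give $(\mathbf{R}^n)^N$ the norm $\|\mathbf{x}\|_\pi=(\sum_i\pi^i\|x^i\|^2)^{1/2}$, and let

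$$S=\{(z,\dots,z):z\in X_{*\pi}\},\qquad d(\mathbf{x})=\min_{\mathbf{z}\in S}\|\mathbf{x}-\mathbf{z}\|_\pi .$$

The set $S$ is nonempty and compact by Assumptions 2 and 3. For a tuple $\mathbf{x}$, write $\xi^i=\sum_jw^{ij}x^j$ and define

$$\begin{aligned}
F(\mathbf{x})&=\sum_i\pi^if^i(\xi^i)-f_{*\pi},\\
Q(\mathbf{x})&=\sum_{i,j}\pi^iw^{ij}\|x^j-\xi^i\|^2,\\
P(\mathbf{x})&=Q(\mathbf{x})+\sum_i\pi^iG^i(\xi^i).
\end{aligned}$$

These functions are continuous and convex, since $\xi^i$ is linear in $\mathbf{x}$. They vanish on $S$, and $P\ge Q\ge0$. Conversely,

$$P(\mathbf{x})=0\ \text{ and }\ F(\mathbf{x})\le0\quad\Longrightarrow\quad\mathbf{x}\in S.\tag{5}$$

Indeed, $Q(\mathbf{x})=0$ gives $x^j=\xi^i=x^i$ on every edge $(j,i)$, because $w^{ij}$ and $w^{ii}$ are positive. By connectivity, $\mathbf{x}=(z,\dots,z)$. Then $P(\mathbf{x})=0$ says that $z$ is feasible, and $F(\mathbf{x})\le0$ says that it is optimal.

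*Lemma 1:* For every $\delta>0$ there is a positive integer $K$ such that

$$F(\mathbf{x})+KP(\mathbf{x})>1/K\qquad\text{whenever } d(\mathbf{x})\ge\delta.$$

*Proof:* The compact sets

$$C_K=\{\mathbf{y}: d(\mathbf{y})=\delta,\ F(\mathbf{y})+KP(\mathbf{y})\le1/K\},\qquad K=1,2,\dots,$$

decrease with $K$. A common point would satisfy $P=0$ and $F\le0$, and so would lie in $S$ by (5), contrary to $d=\delta$. Hence some $C_K$ is empty.

Now let $d(\mathbf{x})\ge\delta$, let $\mathbf{z}\in S$ be nearest to $\mathbf{x}$, and put $\theta=\delta/d(\mathbf{x})\in(0,1]$. The point $\mathbf{y}=\theta\mathbf{x}+(1-\theta)\mathbf{z}$ lies on a shortest segment from $\mathbf{x}$ to $S$, so $d(\mathbf{y})=\delta$. Since $F+KP$ is convex and vanishes at $\mathbf{z}$,

$$1/K<(F+KP)(\mathbf{y})\le\theta\,(F+KP)(\mathbf{x}).$$

The claim follows because $0<\theta\le1$. ■

### B. One step of the protocol

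Write $d_t=d(\mathbf{x}_t)$, and let $\mathbf{z}_t=(z_t,\dots,z_t)\in S$ be nearest to $\mathbf{x}_t$. Since $\xi_t^i$ is the mean of the $x_t^j$ with weights $w^{ij}$,

$$\sum_jw^{ij}\|x_t^j-z_t\|^2=\|\xi_t^i-z_t\|^2+\sum_jw^{ij}\|x_t^j-\xi_t^i\|^2.$$

Multiplying by $\pi^i$, summing over $i$ and using (1), we get

$$\|\boldsymbol{\xi}_t-\mathbf{z}_t\|_\pi^2=d_t^2-Q(\mathbf{x}_t).\tag{6}$$

The correction $p_t^i=a_tu_t^i+b_t\tilde v_t^i$ has norm at most $L(a_t+b_t)$, because subgradients of an $L$-Lipschitz function have norm at most $L$. Therefore

$$d_{t+1}\le\|\boldsymbol{\xi}_t-\mathbf{z}_t-\mathbf{p}_t\|_\pi\le d_t+L(a_t+b_t).\tag{7}$$

*Lemma 2:* If $0<Ka_t\le\min\{b_t,1/2\}$, then

$$d_{t+1}^2\le d_t^2-2a_t\{F(\mathbf{x}_t)+KP(\mathbf{x}_t)-e_t\},\qquad e_t:=Kc_t+\frac{L^2(a_t+b_t)^2}{2a_t}.$$

*Proof:* We have

$$\langle u_t^i,\xi_t^i-z_t\rangle\ge f^i(\xi_t^i)-f^i(z_t),\qquad
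\langle\tilde v_t^i,\xi_t^i-z_t\rangle\ge\max\{0,\,G^i(\xi_t^i)-c_t\}.$$

The first is the subgradient inequality. The second follows from the subgradient inequality and $G^i(z_t)=0$ if $G^i(\xi_t^i)>c_t$, and otherwise both of its sides are zero. As $b_t\ge Ka_t$, it follows that

$$\langle p_t^i,\xi_t^i-z_t\rangle\ge a_t\{f^i(\xi_t^i)-f^i(z_t)+KG^i(\xi_t^i)-Kc_t\}.$$

Squaring the first inequality of (7), expanding and using (6) now gives

$$d_{t+1}^2\le d_t^2-Q(\mathbf{x}_t)-2a_t\Big\{F(\mathbf{x}_t)+K\sum_i\pi^iG^i(\xi_t^i)-Kc_t\Big\}+L^2(a_t+b_t)^2.$$

Since $Q(\mathbf{x}_t)\ge2Ka_tQ(\mathbf{x}_t)$, this proves the lemma. ■

### C. Proof of convergence

Fix $\delta>0$ and take $K$ from Lemma 1. By Assumption 4, $(a_t+b_t)^2/a_t=a_t+2b_t+b_t^2/a_t\to0$, and there is $T$ such that, for all $t\ge T$,

$$Ka_t\le\min\{b_t,1/2\},\qquad e_t\le\frac1{2K},\qquad L(a_t+b_t)\le\delta.$$

Let $t\ge T$. If $d_t\ge\delta$, Lemmas 1 and 2 give $d_{t+1}^2\le d_t^2-a_t/K$. If $d_t<\delta$, then (7) gives $d_{t+1}\le2\delta$. In both cases $d_{t+1}^2\le\max\{4\delta^2,\,d_t^2-a_t/K\}$, and by induction

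$$d_t^2\le\max\Big\{4\delta^2,\ d_T^2-\frac1K\sum_{\tau=T}^{t-1}a_\tau\Big\},\qquad t\ge T.$$

The sum diverges, so $d_t\le2\delta$ for all large $t$. As $\delta$ was arbitrary, $d_t\to0$.

By the definition of $d_t$ and by (6), both $\|x_t^i-z_t\|$ and $\|\xi_t^i-z_t\|$ are at most $d_t/\sqrt{\pi^i}$. This proves (3). Finally, $g^i(z_t)\le0$, $h^i(z_t)=0$ and $\sum_i\pi^if^i(z_t)=f_{*\pi}$, so (4) follows from (3) and Lipschitz continuity. ■

*Remark 2:* The proof also settles two points that need further argument in [2]. First, the estimate after (22) there bounds a weighted sum from below, whereas the lemma it invokes bounds only the largest of the unweighted terms. Second, the last step of [2] shows that the lower limit of the objective is at most $f_{*\pi}$. The reverse inequality is not automatic, because the iterates may be infeasible. Here both boundedness and the reverse inequality follow from (3).

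## V. Example

The constant $K$ in Lemma 1 must be allowed to depend on $\delta$. Let $N=2$, $n=1$ and

$$W=\begin{bmatrix}1/2&1/2\\1/4&3/4\end{bmatrix},\qquad \pi=\begin{bmatrix}1/3\\2/3\end{bmatrix}.$$

Take $f^1(z)=3z$, $f^2=0$, $g^1(z)=g^2(z)=\sqrt{1+z^2}-1$ and $h^1=h^2=0$. Assumptions 1–3 hold, with $X_{*\pi}=\{0\}$ and $f_{*\pi}=0$. At $\mathbf{x}=(-\delta,-\delta)$,

$$F(\mathbf{x})+KP(\mathbf{x})=-\delta+K\big(\sqrt{1+\delta^2}-1\big)\le-\delta+K\delta^2/2,$$

which is negative if $K<2/\delta$. Thus no finite penalty weight is exact for this problem.

Theorem 1 nevertheless gives $x_t^i\to0$, for instance with $a_t=t^{-k}$, $b_t=t^{-l}$ and $c_t=0$, where $k/2<l<k\le1$. The choice $k=1/2$, $l=1/3$ is admissible although neither step length is square summable.

## VI. Conclusions

We proved the convergence theorem of [2] by merging the disagreement removed by averaging with the constraint penalty. Under Assumptions 1–4, a single recursion shows that the agents agree asymptotically and approach the optimal set of Problem 1 along the whole sequence. When that set is a single point, every agent converges to it.
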